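# One Hidden Counter Suffices: Memory Complexity of Robust Constrained Average-Cost MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory a controller needs to solve a robust constrained average-cost Markov decision process (RCMDP) with $I$ constraints. Stationary policies can be suboptimal by a constant. The standard remedy stores one multiplier per constraint and uses $O(\epsilon^{-I})$ memory states. We show that under $(s,a)$-rectangular uncertainty, $O(1/\epsilon)$ states suffice for $\epsilon$-feasibility and $\epsilon$-optimality on every irreducible instance, whatever the number of constraints. This holds even if nature adapts to the whole trajectory, provided it cannot read the memory. We prove a matching $\Omega(1/\epsilon)$ bound against a fixed kernel. If nature can read the memory, the tight order becomes $\Theta(\epsilon^{-I})$. Both lower bounds hold for contamination, total variation and Wasserstein sets. Under $s$-rectangular uncertainty, even hidden memory can require $\Omega(\epsilon^{-I/2})$ states.

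## 1 Introduction

An RCMDP asks for a policy that minimizes a worst-case cost while keeping $I$ other worst-case costs below given thresholds. Satheesh et al. (2025) formulate the average-cost version for $(s,a)$-rectangular uncertainty sets and stationary policies. For such policies, a time-varying kernel is no more harmful than a fixed one, so their analysis treats only fixed kernels.

Restricting to stationary policies has a price. Different kernels threaten different constraints, and a controller with memory can find out which constraint currently needs protection. Memory also reopens the choice of adversary, since nature may react to the trajectory or to the memory itself. This leads to our question:

> *How many memory states are needed to come within $\epsilon$ of the true optimum of an average-cost RCMDP, and how does the answer depend on what nature can see?*

**Challenges and Contributions.** A controller can track a vector of multipliers to precision $\epsilon$ with $O(\epsilon^{-I})$ states. Doing better faces two obstacles. First, it cannot estimate the kernel once, because nature may keep changing it. Second, if it monitors the constraints in a predictable order, nature can exploit those that are not being watched. We find finitely many scalar tests, each with nonnegative drift under every kernel, and monitor one of them at a time in secret.

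Our contributions are as follows.

- We construct an $\epsilon$-feasible and $\epsilon$-optimal controller with $O(1/\epsilon)$ states, for any number of constraints, against history-dependent nature (Theorem 1).
- We prove that $\Omega(1/\epsilon)$ states are necessary against a fixed kernel. When nature sees the memory, the tight order is $\Theta(\epsilon^{-I})$ (Theorems 2 and 3). The latter lower bound covers all deterministic state augmentations facing history-dependent nature.
- We give a contamination instance where, at accuracy $\Theta(I^{-3})$, hidden memory needs $O(I^6)$ states and visible memory needs $2^{\Omega(I)}$ (Theorem 4).
- We show that the $O(1/\epsilon)$ bound fails for $s$-rectangular sets (Theorem 5).

Unless stated otherwise, asymptotic notation refers to $\epsilon\to0$ on a fixed, known instance.

## 2 Related Work

### 2.1 Robust Constrained MDPs

Most RCMDP algorithms search over stationary policies (Wang et al., 2022; Kitamura et al., 2024; Satheesh et al., 2025). Kitamura et al. (2026) show that this search is NP-hard in the discounted setting. Ganguly and Ghosh (2025) show that Markov policies can be suboptimal in episodic RCMDPs, and that static and dynamic nature can evaluate a policy differently. For one constraint, they append a deterministic budget to the state. Wang and Si (2026) study history-dependent policies for unconstrained average-reward problems with a fixed kernel.

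### 2.2 Approachability and Multi-Objective Games

That memory can attain our benchmark is in essence the approachability theorem of Blackwell (1956), which Shimkin and Shwartz (1993) extended to Markovian systems. We do not claim it as new. Lehrer and Solan (2009) study approachability with bounded memory. Our baseline, Theorem 2, discretizes the reduction of Abernethy et al. (2011) combined with online gradient ascent (Zinkevich, 2003).

For turn-based stochastic games, Basset et al. (2018) build $\epsilon$-optimal strategies whose memory moves randomly among corners of polytopes. Our potential vectors play a role similar to those corners. Chatterjee and Doyen (2016) prove an exponential memory lower bound for almost-sure winning with deterministic updates. We know of no earlier bound whose exponent in $1/\epsilon$ is independent of the number of objectives.

### 2.3 Finite and Private Memory

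Our fixed-kernel lower bound adapts arguments of Hellman and Cover (1970) and Leighton and Rivest (1986). Hansen et al. (2018, 2025) separate private from public memory in the Big Match, and the idea of a secret check within each epoch appears in their strategies. That game has one objective and absorbing states, whereas our models are irreducible and need no memory without constraints. Peng and Rubinstein (2023) give memory bounds against adaptive adversaries for online learning with many experts. We also borrow virtual queues (Neely, 2010) and simplicial pivoting (Scarf, 1967).

| Uncertainty | Nature | Discretized multipliers | This work |
|---|---|---|---|
| $(s,a)$-rectangular | fixed or time-varying kernel | $O(\epsilon^{-I})$ | $\Theta(\epsilon^{-1})$ |
| $(s,a)$-rectangular | sees the trajectory | $O(\epsilon^{-I})$ | $\Theta(\epsilon^{-1})$ |
| $(s,a)$-rectangular | also sees the memory | $O(\epsilon^{-I})$ | $\Theta(\epsilon^{-I})$ |

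*Table 1: Memory states needed for $\epsilon$-feasibility and $\epsilon$-optimality. Upper bounds hold on every instance, and lower bounds on an explicit one.*

## 3 Formulation

### 3.1 Robust Constrained Average-Cost MDPs

Let $\mathcal S$ and $\mathcal A$ be finite, let $I\ge1$, and put $d=I+1$. The objective cost $c_0$ and the constraint costs $c_1,\dots,c_I$ map $\mathcal S\times\mathcal A$ to $[0,1]$. The thresholds are $b_1,\dots,b_I\in[0,1]$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty and compact. We write $\sigma_{\mathcal P_s^a}(V)=\max_{p\in\mathcal P_s^a}p\cdot V$.

**Assumption 1 (Irreducibility).** Each stationary policy induces an irreducible chain under each $P\in\mathcal P$.

By compactness, some $H\ge1$ bounds all expected hitting times over deterministic stationary policies and kernels in $\mathcal P$.

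**Assumption 2 (Feasibility).** For each $P\in\mathcal P$, some stationary policy satisfies all the constraints under $P$.

Let $v(P)$ be the optimal value of the ordinary constrained MDP with kernel $P$. Define

$$
b_0=\sup_{P\in\mathcal P}v(P),\qquad z(s,a)=\big(c_i(s,a)-b_i\big)_{i=0}^I\in[-1,1]^d .
$$

No robustly feasible policy, however it uses the history, has worst-case objective below $b_0$. Indeed, under a fixed $P$, each limit point of its expected state-action frequencies is the occupancy measure of a stationary policy (Altman, 1999). Its objective under $P$ is therefore at least $v(P)$.

### 3.2 Controllers and Nature

A *controller* has a finite memory set and an initial distribution on it. At time $t$ it draws $a_t\sim\pi(\cdot\mid s_t,m_t)$. Nature then picks $p_t\in\mathcal P_{s_t}^{a_t}$, and $s_{t+1}\sim p_t$. Finally, the memory is updated by $m_{t+1}\sim\Gamma(\cdot\mid s_t,m_t,a_t,s_{t+1})$. There is no external clock. Stationary policies are the controllers with one memory state.

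Nature knows the controller's description and belongs to one of four nested classes.

- **Fixed:** $p_t=P(\cdot\mid s_t,a_t)$ for one $P\in\mathcal P$.
- **Time-varying:** $p_t=P_t(\cdot\mid s_t,a_t)$ for a sequence chosen in advance.
- **Adaptive:** $p_t$ may depend on $(s_0,a_0,\dots,s_t,a_t)$.
- **Informed:** $p_t$ may also depend on $m_0,\dots,m_t$.

**Definition 1.** A controller is an *$\epsilon$-solution* against a class if, for every nature in that class,

$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}z_i(s_t,a_t)\le\epsilon\qquad\text{for } i=0,\dots,I.
$$

The least numbers of memory states of an $\epsilon$-solution are denoted by

$$
M_{\rm fix}(\epsilon)\le M_{\rm tv}(\epsilon)\le M_{\rm ad}(\epsilon)\le M_{\rm inf}(\epsilon).
$$

## 4 Proposed Algorithm: Hidden-Counter Pivoting

Let $\Lambda\subset\mathbb R^d$ be the simplex of weights on the $d$ costs. For a deterministic stationary policy $\pi$, let $K_\pi$ be the set of $\lambda\in\Lambda$ for which some $V$ with $\|V\|_\infty\le H$ satisfies

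$$
\lambda\cdot z(s,\pi(s))+\sigma_{\mathcal P_s^{\pi(s)}}(V)\le V(s)\qquad\text{for all }s. \tag{1}
$$

Inequality (1) certifies that $\pi$ meets the $\lambda$-weighted target whatever nature does.

**Lemma 1.** *The finitely many sets $K_\pi$ are compact and convex, and they cover $\Lambda$.*

Finitely many policies suffice here because of $(s,a)$-rectangularity. The sets $K_\pi$ may have curved boundaries, which the next lemma removes without approximation.

**Lemma 2.** *There are polytopes $K'_\pi\subseteq K_\pi$, possibly empty, that cover $\Lambda$.*

Consider an $I$-dimensional simplex $\tau\subseteq\Lambda$ with vertices $\lambda_\tau^0,\dots,\lambda_\tau^I$. These form a basis of $\mathbb R^d$. Let $w_\tau^0,\dots,w_\tau^I$ be the dual basis, so that

$$
z=\sum_{j=0}^I(\lambda_\tau^j\cdot z)\,w_\tau^j\qquad\text{for all }z\in\mathbb R^d. \tag{2}
$$

**Lemma 3.** *There is a finite triangulation of $\Lambda$, with set of $I$-dimensional simplices $\mathcal T$, and there are vectors $h_\tau\in\mathbb R^d$, such that:*

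1. *each $\tau\in\mathcal T$ lies in $K_{\pi_\tau}$ for some policy $\pi_\tau$;*
2. *for each $\tau$ and $j$, there are $\tau^j\in\mathcal T$ and $\alpha_\tau^j\in[0,1]$ with*

$$
\alpha_\tau^j\,(h_{\tau^j}-h_\tau)\le w_\tau^j\quad\text{coordinatewise}. \tag{3}
$$

Lemmas 1–3 are proved in Appendix A. None of these objects depends on $\epsilon$.

Let $V_\tau^j$ satisfy (1) for $\lambda_\tau^j$ and $\pi_\tau$, and put $B=2H+1$. Define the *surplus*

$$
X_\tau^j(s,s')=\frac{V_\tau^j(s)-V_\tau^j(s')-\lambda_\tau^j\cdot z(s,\pi_\tau(s))}{B}\in[-1,1]. \tag{4}
$$

While $\pi_\tau$ is played, all $d$ surpluses have nonnegative conditional mean. The controller monitors one of them. A large surplus at a vertex makes it more likely to drop that vertex and pivot to the adjacent simplex.

> **Algorithm 1: Hidden-Counter Pivoting**
>
> **Input:** the data of Lemma 3 and an integer $N\ge1$. Set $\theta=N^{-2}$.
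>
> **Memory:** $(\tau,j,n)\in\mathcal T\times\{0,\dots,I\}\times\{0,\dots,N\}$. Start with any $\tau$, a uniform $j$, and $n=0$.
>
> **For** $t=0,1,\dots$:
> 1. Play $\pi_\tau(s_t)$ and observe $s_{t+1}$.
> 2. Draw $\xi\in\{-1,1\}$ with mean $X_\tau^j(s_t,s_{t+1})$.
> 3. Set $U=\mathbf 1\{n=N,\ \xi=1\}$ and $n\leftarrow\min\{N,\max\{0,n+\xi\}\}$.
> 4. With probability $\theta$, end the current *epoch*:
>    - if $U=1$, replace $\tau$ by $\tau^j$ with probability $\alpha_\tau^j$;
>    - in all cases, draw a fresh uniform $j$ and set $n=0$.

Actions within an epoch do not depend on $j$ or $n$. The trajectory therefore does not reveal which surplus is being monitored.

## 5 Theoretical Analysis

Our main result shows that one counter serves all the constraints.

**Theorem 1 (Hidden memory).** *Under Assumptions 1 and 2, there are constants $C_1,C_2$, depending only on the instance, such that Algorithm 1 satisfies*

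$$
\frac1T\,\mathbb E\sum_{t<T}z_i(s_t,a_t)\le\frac{C_1}{N}+\frac{C_2N^2}{T}
$$

*for all $N$, $T$, $i$ and every adaptive nature. It has $|\mathcal T|\,d\,(N+1)$ memory states. Hence $M_{\rm ad}(\epsilon)=O(1/\epsilon)$.*

The proof has three steps.

- Each surplus has nonnegative drift, so its counter underflows at rate $O(1/N)$. The overflow rate thus measures the surplus up to $O(1/N)$.
- Since $j$ is hidden, the expected pivot is the same as if all $d$ counters had been running.
- By (2) and (3), the resulting drift of $h_\tau$ pays for all $d$ costs at once.

For comparison, we record the bound obtained by storing the multipliers.

**Theorem 2 (Visible memory).** *Under Assumptions 1 and 2, for $0<\epsilon\le1$,*

$$
M_{\rm inf}(\epsilon)\le\binom{\lceil d/\epsilon\rceil+I}{I}=O(\epsilon^{-I}).
$$

One family of instances shows that both exponents are optimal.

**Definition 2 (Matching instance).** Let $\mathcal S=\{0,\dots,I\}$. Let $\mathcal Q\subset\Delta(\mathcal S)$ be an $I$-dimensional polytope whose points have all coordinates at least $q_{\min}>0$. The actions are the vertices of $\mathcal Q$, and

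$$
\mathcal P_s^a=\mathcal Q,\qquad c_i(s,a)=\tfrac12\big(1+\mathbf 1\{s=i\}-a_i\big),\qquad b_1=\dots=b_I=\tfrac12 .
$$

The state is a unit of demand, the action is a supply vector, and supply must match demand on average. One may take $\mathcal Q$ to be a contamination set of any radius $R\in(0,1)$ around the uniform distribution. Total variation and Wasserstein balls of small positive radius around it also qualify.

Since $\mathcal Q$ is $I$-dimensional, we can fix $\kappa\in(0,2]$ such that

$$
\max_{p,p'\in\mathcal Q}v\cdot(p-p')\ge\kappa\|v\|_\infty\quad\text{whenever }\textstyle\sum_iv_i=0. \tag{5}
$$

**Theorem 3 (Lower bounds).** *Every matching instance satisfies Assumptions 1 and 2, and:*

*(a) $M_{\rm fix}(\epsilon)=\Omega(1/\epsilon)$;*

*(b) for $\epsilon\le\kappa/(48d^2)$,*

$$
M_{\rm inf}(\epsilon)\ge\frac1d\left(\frac{\kappa^2q_{\min}}{192\,d^2\epsilon}\right)^{I};
$$

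*(c) both orders of growth persist after adding a suitable action that satisfies every constraint with margin $1/(4I)$.*

An adaptive nature can reconstruct any memory that is initialized and updated deterministically. Part (b) therefore applies to all such controllers against adaptive nature. Part (c) shows that Slater's condition does not help. It also gives instances where feasible stationary policies exist and are all suboptimal by a constant.

The separation is already exponential at polynomial accuracy.

**Theorem 4.** *For the matching instance with contamination radius $1/2$,*

$$
M_{\rm ad}(\epsilon)\le d^2(\lceil d/\epsilon\rceil+1).
$$

*At $\epsilon=1/(3072d^3)$, this is $O(d^6)$ with an absolute constant, whereas $M_{\rm inf}(\epsilon)\ge2^I/d$.*

Finally, consider $s$-rectangular uncertainty. There, nature chooses the rows for all actions at $s_t$ jointly, before $a_t$ is drawn.

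**Theorem 5.** *For every $I\ge1$, there is an instance with a convex compact $s$-rectangular uncertainty set, satisfying Assumptions 1 and 2, on which $M_{\rm ad}(\epsilon)$ is $\Omega(\epsilon^{-I/2})$ and $O(\epsilon^{-I})$.*

All five theorems are proved in Appendix B.

## 6 Conclusion

In irreducible $(s,a)$-rectangular RCMDPs, all four models of nature give the same optimal value, but they require different amounts of memory. On the hardest instances, the requirement is $\log_2(1/\epsilon)+O(1)$ bits against fixed, time-varying or adaptive nature. It is $I\log_2(1/\epsilon)+O(1)$ bits when nature reads the memory.

The constant in Theorem 1 depends on the number and shape of the simplices and may be very large. We claim no efficient construction of the triangulation. It remains open whether the constant can be bounded using only $|\mathcal S|$, $|\mathcal A|$, $I$ and $H$. The exact exponent for $s$-rectangular sets is also open.

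## Appendix A. Missing Proofs for Section 4

### A.1 Proof of Lemma 1

The pairs $(\lambda,V)$ satisfying (1) and $\|V\|_\infty\le H$ form a compact convex set. Hence so does its projection $K_\pi$.

Fix $\lambda\in\Lambda$. For $\beta\in(0,1)$, let $V_\beta$ solve the discounted equation

$$
V_\beta(s)=\min_a\{\lambda\cdot z(s,a)+\beta\,\sigma_{\mathcal P_s^a}(V_\beta)\}.
$$

Choosing minimizers and maximizers shows that $V_\beta$ is the ordinary discounted value of a deterministic policy under a kernel in $\mathcal P$. In particular, $(1-\beta)\|V_\beta\|_\infty\le1$. If $\zeta$ is the hitting time of $s'$ from $s$ in that chain, then

$$
V_\beta(s)-V_\beta(s')\le\mathbb E\zeta+\mathbb E(1-\beta^\zeta)\,|V_\beta(s')|\le2H .
$$

Subtract from $V_\beta$ the midpoint of its range and let $\beta\to1$ along a convergent subsequence. This gives a scalar $G$ and a vector $V$ with $\|V\|_\infty\le H$ and

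$$
G+V(s)=\min_a\{\lambda\cdot z(s,a)+\sigma_{\mathcal P_s^a}(V)\}.
$$

By rectangularity, one kernel $P$ attains all the values $\sigma_{\mathcal P_s^a}(V)$. Thus $G+V(s)\le\lambda\cdot z(s,a)+P(\cdot\mid s,a)\cdot V$ for all $(s,a)$. Average this inequality under the occupancy measure of an optimal constrained policy for $P$. The $V$ terms cancel, and the mean of $z$ is coordinatewise nonpositive. So $G\le0$, and a policy attaining the minima satisfies (1). ∎

### A.2 Proof of Lemma 2

We use a standard nerve construction. Let $\mathcal G$ consist of the sets $K_\pi$ and the facets of $\Lambda$. By compactness, there is $\delta>0$ such that any members of $\mathcal G$ that all meet one set of diameter below $\delta$ have a common point.

Triangulate $\Lambda$ with mesh below $\delta$. For each nonempty face $F$ of this triangulation, choose a point $x_F$ lying in every member of $\mathcal G$ that meets $F$. Put

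$$
K'_\pi=\operatorname{conv}\{x_F:F\cap K_\pi\ne\emptyset\}\subseteq K_\pi .
$$

Define $\varphi:\Lambda\to\Lambda$ by sending the barycenter of $F$ to $x_F$ and extending affinely over the barycentric subdivision. A simplex of that subdivision corresponds to a chain $F_0\subset\dots\subset F_k$. Some $K_\pi$ meets $F_0$, and hence meets every $F_l$. The image of the simplex then lies in $K'_\pi$. It therefore suffices to show that $\varphi$ is onto.

By construction, $\varphi$ maps each facet of $\Lambda$ into itself. Fix $\mu\in\Lambda$ and consider the closed sets $E_i=\{\lambda:\varphi_i(\lambda)\ge\mu_i\}$. If $\lambda$ has support $J$, then $\sum_{i\in J}\varphi_i(\lambda)=1$, so $\lambda\in E_i$ for some $i\in J$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point in all the $E_i$. At that point $\varphi\ge\mu$, and so $\varphi=\mu$. ∎

### A.3 Proof of Lemma 3

A polyhedral subdivision is *regular* if its full-dimensional cells are the maximal domains of linearity of a concave piecewise-affine function. We use the fact that every regular subdivision of a polytope can be refined to a regular triangulation (De Loera et al., 2010, Section 2.3).

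Since $\sum_i\lambda_i=1$ on $\Lambda$, each $K'_\pi$ is cut out of $\Lambda$ by finitely many inequalities $\lambda\cdot v\ge0$ with $v\ne0$. The function $-\sum_v|\lambda\cdot v|$, summed over all these vectors, defines a regular subdivision. Each $\lambda\cdot v$ has a constant nonzero sign on the interior of each full-dimensional cell. An interior point of the cell lies in some $K'_\pi$, so the whole cell does too.

Refine this subdivision to a regular triangulation, which proves part 1. Affine functions on $\Lambda$ are restrictions of linear ones, so regularity gives vectors $h_\tau$ with

$$
\tau=\{\lambda\in\Lambda:\lambda\cdot h_\tau\le\lambda\cdot h_{\tau'}\text{ for all }\tau'\in\mathcal T\}.
$$

For part 2, consider the facet of $\tau$ opposite $\lambda_\tau^j$.

**Case 1: the facet is shared with another simplex $\tau^j$.** The vector $h_{\tau^j}-h_\tau$ is orthogonal to $\lambda_\tau^k$ for $k\ne j$. Its inner product with $\lambda_\tau^j$ is positive, because $\lambda_\tau^j\notin\tau^j$. It therefore equals $\beta_\tau^jw_\tau^j$ for some $\beta_\tau^j>0$. Rescale all the $h_\tau$ by one factor so that every $\beta_\tau^j\ge1$, and set $\alpha_\tau^j=1/\beta_\tau^j$.

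**Case 2: the facet lies in $\{\lambda_i=0\}$ for some $i$.** Then $w_\tau^j$ is a positive multiple of the unit vector $e_i$. Take $\tau^j=\tau$ and $\alpha_\tau^j=0$.

Inequality (3) holds in both cases. ∎

## Appendix B. Missing Lemmas and Proofs for Section 5

### B.1 The counter

Let $K$ be the number of epochs meeting $\{0,\dots,T-1\}$. Then $\mathbb EK\le1+T/N^2$.

**Lemma 4.** *Let a counter $n_t$ be updated and reset as in Algorithm 1, with overflow indicators $U_t$. Suppose its increments $\xi_t\in\{-1,1\}$ have nonnegative conditional mean given the past. If $f_t\in[-1,1]$ is constant on each epoch, then*

$$
\Big|\mathbb E\sum_{t<T}f_t(\xi_t-U_t)\Big|\le\frac{2T}{N}+2N .
$$

*Proof.* Let $n_t^+$ be the counter after step 3, and let $L_t=\mathbf 1\{n_t=0,\ \xi_t=-1\}$. Checking the two boundary cases gives

$$
\xi_t-U_t=n_t^+-n_t-L_t, \tag{6}
$$

$$
(N-n_t^+)^2-(N-n_t)^2=-2(N-n_t)\xi_t+1-(2N+1)L_t-U_t. \tag{7}
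$$

The left side of (7) sums to at least $-N^2$ on each epoch, and $\mathbb E[(N-n_t)\xi_t]\ge0$. Hence

$$
(2N+1)\,\mathbb E\sum_{t<T}L_t\le T+N^2\,\mathbb EK\le2T+N^2 .
$$

By (6) and telescoping within epochs, the quantity to be bounded is at most $N\,\mathbb EK+\mathbb E\sum_{t<T}L_t\le2T/N+2N$. ∎

### B.2 Proof of Theorem 1

**Step 1: run all the counters.** For the analysis only, run one counter for each $j$, with independent rounding and common epochs. Write $\xi_t^j$ and $U_t^j$ for their increments and overflows. The real controller is recovered by reading the counter selected by the current epoch's index $J$. By (1) and (4), each $\xi_t^j$ has nonnegative conditional mean, so Lemma 4 applies to every counter.

**Step 2: use secrecy.** During an epoch, the actions depend only on $\tau$ and the state. Nature depends only on states and actions. Thus $J$ remains uniform conditionally on the trajectory, on all the counters and their increments, and on the decision to end the epoch. That decision is an independent coin of bias $\theta$. By (3),

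$$
\mathbb E[h_{\tau_{t+1}}-h_{\tau_t}]
=\frac\theta d\,\mathbb E\sum_jU_t^j\,\alpha_{\tau_t}^j\big(h_{\tau_t^j}-h_{\tau_t}\big)
\le\frac\theta d\,\mathbb E\sum_jU_t^j\,w_{\tau_t}^j .
$$

Let $D_h=\max_{\tau,\tau'}\|h_\tau-h_{\tau'}\|_\infty$. Summing over $t$ gives, for each coordinate $i$,

$$
-\mathbb E\sum_{t<T}\sum_jU_t^j\,w_{\tau_t,i}^j\le dD_hN^2. \tag{8}
$$

**Step 3: account for the costs.** By (2), (4) and the unbiased rounding,

$$
\mathbb E\,z_i(s_t,a_t)=\mathbb E\sum_jw_{\tau_t,i}^j\Big[V_{\tau_t}^j(s_t)-V_{\tau_t}^j(s_{t+1})-B(\xi_t^j-U_t^j)-BU_t^j\Big].
$$

Let $W=\max_{\tau,j}\|w_\tau^j\|_\infty$ and sum over $t$. The $V$ terms telescope within each epoch. Lemma 4 bounds the terms in $\xi_t^j-U_t^j$, and (8) bounds the rest. We obtain

$$
\mathbb E\sum_{t<T}z_i(s_t,a_t)\le2dWH\Big(1+\frac T{N^2}\Big)+dWB\Big(\frac{2T}N+2N\Big)+dBD_hN^2 .
$$

The theorem follows with $C_1=3dWB$ and $C_2=dB(3W+D_h)$. For an $\epsilon$-solution, take $N=\lceil C_1/\epsilon\rceil$. ∎

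### B.3 Proof of Theorem 2

Let $N=\lceil d/\epsilon\rceil$ and $\eta=\epsilon/(4H)$. The memory is a point $\lambda\in\Lambda\cap N^{-1}\mathbb Z^d$, and there are $\binom{N+I}{I}$ such points. At $\lambda$, play a policy satisfying (1) with some vector $V_\lambda$.

After incurring $z=z(s_t,a_t)$, let $v$ be the Euclidean projection of $z$ onto the cone

$$
\{v:\textstyle\sum_iv_i=0,\ v_i\ge0\text{ whenever }\lambda_i=0\}.
$$

Then $\|v\|_1\le d$. The cone contains $e_i-\lambda$, so $(e_i-\lambda)\cdot v\ge z_i-\lambda\cdot z$.

With probability $\eta\|v\|_1/(2d)$, add $(e_k-e_l)/N$ to $\lambda$, where $k$ and $l$ are drawn in proportion to the positive and negative parts of $v$. This move stays in $\Lambda$. It has mean $\eta v/(dN)$ and mean squared length at most $\eta/N^2$. Conditionally on $\lambda$ and $z$, the new memory $\lambda'$ therefore satisfies

$$
\mathbb E\|\lambda'-e_i\|_2^2-\|\lambda-e_i\|_2^2\le-\frac{2\eta}{dN}(z_i-\lambda\cdot z)+\frac\eta{N^2}.
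$$

Summing over time, with $z_t=z(s_t,a_t)$,

$$
\mathbb E\sum_{t<T}(z_{t,i}-\lambda_t\cdot z_t)\le\frac{dT}{2N}+\frac{dN}\eta .
$$

Telescoping (1) between changes of $\lambda_t$ gives $\mathbb E\sum_{t<T}\lambda_t\cdot z_t\le2H(1+\eta T)$ against every informed nature. Adding the two bounds, each long-run average is at most $d/(2N)+2H\eta\le\epsilon$. ∎

### B.4 Proof of Theorem 3

**The instance.** Assumption 1 holds because all transition probabilities are positive. Fix $P\in\mathcal P$. If actions are drawn from a state-independent law $x$, the stationary distribution $\nu(x)$ lies in $\mathcal Q$ and is continuous in $x$. Apply Kakutani's theorem to $x\mapsto\{x':\sum_ax'_a\,a=\nu(x)\}$. At a fixed point, all $d$ average costs equal $1/2$, so Assumption 2 holds. Since $\sum_ic_i=d/2$, every feasible policy has objective at least $1/2$. Thus $b_0=1/2$ and $z(s,a)=(e_s-a)/2$.

Since $\mathbb E\,e_{s_{t+1}}=\mathbb E\,p_t$, an $\epsilon$-solution satisfies

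$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}(p_{t,i}-a_{t,i})\le2\epsilon\qquad\text{for all }i. \tag{9}
$$

Let it have $M$ memory states. We only use natures that ignore the current action. If such a nature plays $p$ at the pair $x=(s,m)$, the next pair is $(y,m')$ with probability $p_y\,k(x,y,m')$, where

$$
k(x,y,m')=\sum_a\pi(a\mid x)\,\Gamma(m'\mid x,a,y).
$$

In particular, the transition graph on the $dM$ pairs does not depend on nature's choices.

**Part (a).** Let $p$ and $q$ maximize and minimize coordinate $0$ over $\mathcal Q$, and put $\omega=p_0-q_0>0$. For $p'\in\mathcal Q$, let $f(p')$ be the long-run average of the nonnegative quantity $p_0-a_{t,0}$ when every row of the kernel is $p'$.

The $d$ averages in (9) converge and sum to zero, so each lies in $[-2I\epsilon,2\epsilon]$. For small $\epsilon$, set $\delta=(2I+4)\epsilon/\omega\le1$ and $p'=p+\delta(q-p)$. Then

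$$
f(p)\le2\epsilon,\qquad f(p')\ge\delta\omega-2I\epsilon=4\epsilon .
$$

We use the Markov chain tree theorem (Leighton and Rivest, 1986), which holds for every finite chain. Give each maximal spanning in-forest of the transition graph a weight equal to the product of its transition probabilities. The $(x,x')$ entry of the Cesàro limit matrix is the weight of the forests in which $x$ has root $x'$, divided by the weight of all these forests.

Replacing $p$ by $p'$ changes each transition probability by a factor of at most $1+\delta/q_{\min}$ in either direction. Each forest has at most $dM$ edges. Therefore

$$
4\epsilon\le f(p')\le(1+\delta/q_{\min})^{2dM}f(p)\le2\epsilon\,e^{2dM\delta/q_{\min}} .
$$

This gives $M\ge q_{\min}\ln2/(2d\delta)=\Omega(1/\epsilon)$.

**Part (b).** Let $\bar a(x)\in\mathcal Q$ be the mean action at the pair $x$. Put $\gamma=2d\epsilon$ and $\rho=\kappa/(24d)$. The hypothesis on $\epsilon$ says that $\gamma\le\rho$.

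*Step 1: find a class that is good for all costs.* On a closed communicating class $\mathcal C$ of the graph, nature faces an irreducible finite MDP. Its actions are the vertices $p$ of $\mathcal Q$, and its reward for cost $i$ is $p_i-\bar a_i(x)$. The optimal gain $g_{\mathcal C,i}$ is nonnegative, because nature can always maximize $p_i$.

Let nature play one fixed vertex until it enters a closed class, and play optimally for cost $i$ afterwards. The entrance probabilities $\omega_{\mathcal C}$ do not depend on $i$, and (9) gives $\sum_{\mathcal C}\omega_{\mathcal C}\,g_{\mathcal C,i}\le2\epsilon$. Summing over $i$ shows that some class $\mathcal C$ has $g_{\mathcal C,i}\le\gamma$ for every $i$.

Let $h_i:\mathcal C\to\mathbb R$ solve the corresponding optimality equation (Puterman, 1994, Section 8.4). For $x\in\mathcal C$, define a $d\times d$ matrix by

$$
(D_x)_{iy}=\sum_{m'}k(x,y,m')\,h_i(y,m')-h_i(x).
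$$

The optimality equations and linearity in $p$ give

$$
r_x(p):=\gamma\mathbf 1-\big(p-\bar a(x)+D_xp\big)\ge0\qquad\text{for all }p\in\mathcal Q. \tag{10}
$$

*Step 2: assign weights to pairs.* Let $u$ be the uniform vector and $\mathcal B=\{\lambda:\sum_i\lambda_i=1,\ \|\lambda-u\|_\infty\le\rho\}$. All coordinates on $\mathcal B$ are at least $1/(2d)$. The sets

$$
\mathcal B_x=\{\lambda\in\mathcal B:\lambda\cdot h(x)\le\lambda\cdot h(x')\text{ for all }x'\in\mathcal C\},\qquad x\in\mathcal C,
$$

cover $\mathcal B$. Fix $\lambda\in\mathcal B_x$. Since $\mathcal C$ is closed, every entry of $\lambda^\top D_x$ is nonnegative. Apply (10) to a point $p$ maximizing $\lambda\cdot p$ over $\mathcal Q$. Then $\lambda\cdot(p-\bar a(x))\ge0$, so $\lambda^\top D_xp\le\gamma$. Hence

$$
0\le(\lambda^\top D_x)_y\le\gamma/q_{\min}\qquad\text{for all }y. \tag{11}
$$

For arbitrary $p\in\mathcal Q$ we have $u\cdot(p-\bar a(x))=0$, and so

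$$
\lambda\cdot r_x(p)\le\gamma-(\lambda-u)\cdot(p-\bar a(x))\le\gamma+2\rho\le3\rho .
$$

Since $r_x(p)\ge0$ and $\lambda_i\ge1/(2d)$, it follows that

$$
\|r_x(p)\|_1\le6d\rho=\kappa/4. \tag{12}
$$

*Step 3: each set $\mathcal B_x$ is small.* Let $\lambda,\lambda'\in\mathcal B_x$ and $v=\lambda-\lambda'$. By (10)–(12), for all $p,p'\in\mathcal Q$,

$$
v\cdot(p-p')=-v^\top D_x(p-p')-v\cdot\big(r_x(p)-r_x(p')\big)\le\frac{2\gamma}{q_{\min}}+\frac\kappa2\|v\|_\infty .
$$

With (5), this gives $\|v\|_\infty\le4\gamma/(\kappa q_{\min})$. So $\mathcal B$, an $I$-dimensional ball of radius $\rho$, is covered by at most $dM$ balls of radius $4\gamma/(\kappa q_{\min})$ in the same norm. Comparing volumes,

$$
dM\ge\Big(\frac{\rho\kappa q_{\min}}{4\gamma}\Big)^I=\Big(\frac{\kappa^2q_{\min}}{192\,d^2\epsilon}\Big)^I .
$$

**Part (c).** Add an action $a^\dagger$ with uncertainty set $\mathcal Q$, with $c_0=1$, and with $c_i=\frac12-\frac1{4I}$ for $i\ge1$. Now $\sum_i(c_i-\frac12)=\frac14\mathbf 1\{a=a^\dagger\}$. Hence $b_0$ is still $1/2$, and an $\epsilon$-solution plays $a^\dagger$ with expected long-run frequency at most $4d\epsilon$.

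Modify such a controller to play a fixed vertex whenever it intended $a^\dagger$. To update the memory, resample the intended action from its conditional law given $(s,m)$ and the action played. This needs no extra memory. Each nature for the original instance induces a nature of the same class for the enlarged one. Each replacement changes each cost by at most $1$. We thus obtain a $(1+4d)\epsilon$-solution of the original instance, to which (a) and (b) apply. ∎

### B.5 Proof of Theorem 4

The actions are $a^k=(u+e_k)/2$ for $k=0,\dots,I$. Run Algorithm 1 with memory $(k,j,n)$ and three changes:

- play $a^k$;
- use the surplus $\mathbf 1\{s_{t+1}=j\}-1/(2d)$, whose conditional mean is nonnegative;
- when an epoch ends with an overflow, set $k\leftarrow j$.

Fix $i$ and put $f_t^j=\mathbf 1\{j=i\}-\mathbf 1\{k_t=i\}$. As in Step 2 of Section B.2,

$$
\mathbb E\big[\mathbf 1\{k_{t+1}=i\}-\mathbf 1\{k_t=i\}\big]=\frac\theta d\,\mathbb E\sum_jf_t^jU_t^j .
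$$

The left side telescopes, so the time average of $\mathbb E\sum_jf_t^jU_t^j$ tends to zero. The $d$ surpluses sum to $1/2$, so

$$
\mathbb E\sum_jf_t^j\xi_t^j=\mathbb E\Big[p_{t,i}-\frac1{2d}-\frac12\mathbf 1\{k_t=i\}\Big]=\mathbb E[p_{t,i}-a_{t,i}].
$$

By Lemma 4, the long-run average of this quantity is at most $2d/N$. That of $z_i$ is then at most $d/N$, and we take $N=\lceil d/\epsilon\rceil$.

The lower bound is Theorem 3(b) with $\kappa=1/2$ and $q_{\min}=1/(2d)$. ∎

### B.6 Proof of Theorem 5

**The instance.** The actions are $0,\dots,I$, and the states are pairs $(k,y)\in\{0,\dots,I\}\times\{-1,1\}^d$. At each state, nature chooses a law for the next $y$ that gives every point mass at least $4^{-d}$. This law is common to all actions. Independently, the next $k$ equals the chosen action with probability $1/2$ and is uniform otherwise. With $\bar y$ the mean coordinate of $y$, set

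$$
c_i(k,y)=\tfrac12+\tfrac14\big(\tfrac12y_i+\tfrac12\bar y-y_k\big),\qquad b_1=\dots=b_I=\tfrac12 .
$$

All transition probabilities are positive. If nature's law has mean $\mu$ and the action is $a$, the expected next value of $c_i$ is $\frac12+(\mu_i-\mu_a)/8$. Playing a maximizer of $\mu_a$ makes all these values at most $1/2$, and $\mu=0$ makes them all equal $1/2$. So both assumptions hold and $b_0=1/2$.

**Upper bound.** Use the controller of Section B.3 with $a_t\sim\lambda_t$. Then $\lambda_t\cdot z(s_{t+1})$ has conditional mean zero, so that proof applies with $V_\lambda=\lambda\cdot z$ and $H=1$.

**Lower bound.** Consider an $\epsilon$-solution with $M$ states, where $\epsilon\le1/4$. Put $T=\lceil1/\epsilon\rceil$ and fix $\lambda\in\Lambda$. Let $x_t$ be the conditional law of $a_t$ given $(s_0,a_0,\dots,s_t)$. Let nature draw the coordinates of the next $y$ independently, with means

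$$
\mu_{t,i}=\sqrt\epsilon\,\operatorname{sign}(\lambda_i-x_{t,i}).
$$

This is an admissible adaptive nature, and $\mathbb E[\lambda\cdot z(s_{t+1})]=\sqrt\epsilon\,\mathbb E\|\lambda-x_t\|_1/8$. So on some window of $T$ consecutive steps, the average of $\mathbb E\|\lambda-x_t\|_1$ is at most $9\sqrt\epsilon$.

Let $\hat x$ be the empirical action distribution on that window. The vectors $e_{a_t}-x_t$ are martingale differences with mean squared length at most $1$, so

$$
\mathbb E\|\hat x-\lambda\|_1\le9\sqrt\epsilon+\sqrt{d/T}\le(9+\sqrt d)\sqrt\epsilon .
$$

With $\delta=4(9+\sqrt d)\sqrt\epsilon$, the event $E_\lambda=\{\|\hat x-\lambda\|_1\le\delta\}$ has probability at least $3/4$.

Let $\mathbb P^0_{s,m}$ be the law of $T$ steps started from $(s,m)$ when $y$ is always uniform. It depends on neither $\lambda$ nor the position of the window. Given the full past at the start of the window, the likelihood ratio of the actual law to this reference law is

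$$
Z=\prod_t\prod_i(1+\mu_{t,i}\,y_{t+1,i}).
$$

Under the actual law, $\mathbb EZ\le(1+\epsilon)^{dT}\le e^{2d}$. By Markov's inequality and a change of measure,

$$
\tfrac12\le\mathbb P\big(E_\lambda\cap\{Z\le4e^{2d}\}\big)\le4e^{2d}\sum_{s,m}\mathbb P^0_{s,m}(E_\lambda).
$$

Choose $L=\Omega(\delta^{-I})$ points of $\Lambda$ at pairwise $\ell_1$ distance greater than $2\delta$. Their events $E_\lambda$ are disjoint. Summing the last inequality over these points gives $L\le8e^{2d}|\mathcal S|M$, and hence $M=\Omega(\epsilon^{-I/2})$. ∎
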